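# The Exact Order of the Generalization Gap along a Classifier Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

When data arrive in batches from an evolving distribution, a learner produces a whole trajectory of classifiers. Xu, Tang, Liu, Qian and Hou bounded the average generalization gap of this trajectory by its length. For $K$ stages, $l$ labels per stage and length $P$, their bound has order $P/K+\sqrt{\log(1/\delta)/l}$. We determine the worst-case gap up to universal constants in all parameters, including the number of classes $C$ and the dimension $d$. In particular, under the same assumptions on the loss, the gap is at most of order
$$\frac PK\sqrt{\frac{\log(eCK)}{l}}+\sqrt{\frac{\log(1/\delta)}{Kl}}.$$
The characterization also covers learners that revise a classifier after seeing later batches. It has three regimes, in which the squared gap grows essentially quadratically, linearly and logarithmically with $P$. For one-pass learners, the lower bound is attained by the Distribution Adaptable Learning update itself. We further extend the upper bound to the Fisher–Rao metric of a general model, and to transport plans and graph regularizers computed from the current batch.

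## 1. Introduction

Classical learning theory studies one classifier trained on one sample. In a changing environment, such as a monitoring system whose inputs drift with the seasons, the classifier is updated whenever a batch arrives. Each batch has few labels, so a bound for one stage says little. Consecutive classifiers are usually close, however, and a short trajectory should have little room to overfit.

Gao and Chaudhari [2] expressed this idea through the Fisher–Rao length of the trajectory. Xu et al. [1] developed it for Distribution Adaptable Learning (DAL), which combines transported models with manifold regularization. For linear classifiers and a $B$-bounded, $L$-Lipschitz loss, their trajectory theorem [1, Theorem 3] states that, with probability at least $1-\delta$,
$$\mathrm{Gap}\le \frac{2\sqrt2\,LP_1}{K}+B\sqrt{\frac{\log(1/\delta)}{2l}}.\tag{1}$$
Here $\mathrm{Gap}$ is the generalization gap averaged over the stages, and $P_1$ is the total Euclidean length of the $C$ weight vectors. In [1] each step length carries an expectation, but the proof treats the step lengths as fixed radii. We work with the realized length, which the learner can observe.

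Each term of (1) can be improved by known results. The online Wasserstein bound of Viallard et al. [3], applied example by example with the previous classifier as prior, gives
$$\mathrm{Gap}\le \frac{2LP_2}{K}+B\sqrt{\frac{2\log(1/\delta)}{Kl}},\tag{2}$$
where $P_2\le P_1$ is the Frobenius length. Its length term does not decrease with $l$. Rademacher bounds [4, 5], applied at each stage, give a length term that decreases with $l$, but leave a confidence term that does not decrease with $K$. To our knowledge, the true order of the gap has not been determined.

Our contributions are as follows.

- We prove a trajectory bound (Theorem 2) that is never worse in order than (1) or (2). It improves their length terms by a factor $\sqrt{l/\log(eCK)}$ and $\sqrt{l/(C+\log K)}$, respectively, whenever that factor exceeds one. The length need not be known in advance.
- We prove a matching lower bound for all $K,l,d,C,P$ and all $\delta\le1/25$ (Theorem 3). No logarithmic factor separates the two bounds.
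- Both theorems allow each classifier to depend on $h-1$ later batches. This gives the exact cost of hindsight, which neither (1) nor (2) addresses.
- We extend the upper bound to the actual Fisher–Rao metric, whereas [1] takes the Fisher matrix to be the identity. We also show that the movement caused by transport is charged at a rate set by the full batch size, unlabeled points included.

Section 2 gives the setting, and Section 3 contains the results and proofs. Section 4 treats the two losses used in DAL. Section 5 reviews related work, and Section 6 concludes.

## 2. The Trajectory Problem

### 2.1 Notations and Problem Setting

At stage $t\in[K]$ the learner receives $l$ labeled examples drawn i.i.d. from $\mathcal D_t$. The batches are independent, and the distributions are otherwise arbitrary. Features satisfy $\mathbf x\in\mathbb R^d$ and $\|\mathbf x\|\le1$.

A classifier is a matrix $\mathbf W\in\mathbb R^{d\times C}$ with columns $\mathbf w_j$, where $C\ge2$. The loss $\ell(\mathbf W^\top\mathbf x,y)$ takes values in $[0,B]$ and is $L$-Lipschitz in its first argument for the Euclidean norm. The main notation is listed below, with $p\in\{1,2\}$.

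| Notation | Definition |
|---|---|
| $R_t,\ \hat R_t$ | risk and empirical risk at stage $t$ |
| $\gamma_t(\mathbf W)$ | $R_t(\mathbf W)-\hat R_t(\mathbf W)$ |
| $\mathrm{Gap}$ | $K^{-1}\sum_{t=1}^K\gamma_t(\mathbf W_t)$ |
| $\lVert\mathbf W\rVert_{2,p}$ | $(\sum_j\lVert\mathbf w_j\rVert^p)^{1/p}$ |
| $P_p$ | $\sum_{t=1}^K\lVert\mathbf W_t-\mathbf W_{t-1}\rVert_{2,p}$ |
| $\bar r,\ \log_+r$ | $\min\{r,1\},\ \max\{\log r,0\}$ |

We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$. All function classes are assumed pointwise separable.

Let $\mathcal F_0$ contain the source model $\mathbf W_0$, the unlabeled data and the learner's randomness. It is independent of the labeled batches. Let $\mathcal F_t$ be generated by $\mathcal F_0$ and the first $\min\{t,K\}$ labeled batches.

**Definition 1.** A learner has *horizon* $h\in[K]$ if $\mathbf W_t$ is $\mathcal F_{t+h-1}$-measurable for every $t\ge1$.

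One-pass learners have $h=1$, and every learner has horizon $K$.

### 2.2 The DAL framework

DAL [1] is the one-pass learner
$$\mathbf W_t\in\arg\min_{\mathbf W\in\mathcal W}\ \hat R_t(\mathbf W)+\alpha\|\mathbf W-d\mathbf T_t\mathbf W_{t-1}\|_F^2+\beta\,\mathrm{Tr}(\mathbf W^\top\mathbf X_t\mathbf G_t\mathbf X_t^\top\mathbf W),\tag{3}$$
where $\alpha,\beta>0$ and $\mathcal W$ is a feasible set. The matrix $\mathbf X_t$ holds the $l$ labeled and $u$ unlabeled points of stage $t$. The matrix $\mathbf G_t$ is the Laplacian of a graph on these points with weights in $[0,1]$, and $\mathbf T_t$ is a transport plan between the features of consecutive batches.

### 2.3 The Rate

Put $\kappa_1=\sqrt{dC}$, $\kappa_2=\sqrt d$, and
$$H_1(r)=1+\log_+\frac{C}{\max\{1,r^2\}},\qquad H_2(r)=C.$$
Then $\kappa_p^2H_p(\kappa_p)=dC$. For horizon $h$, define
$$\mathcal E_p(r)=\begin{cases}r^2H_p(r),& r\le\kappa_p,\\ dC\,r/\kappa_p,&\kappa_p\le r\le h\kappa_p,\\ h\,dC\log\big(er/(h\kappa_p)\big),& r\ge h\kappa_p.\end{cases}$$
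This function is continuous and nondecreasing. Moreover, $\mathcal E_p(r)/r^2$ is nonincreasing and $\mathcal E_p(r)\ge\bar r^2$. The rate is the nondecreasing function
$$\Psi_p(\rho)=\min\left\{1,\ \rho,\ \sqrt{\frac{\mathcal E_p(\rho)+\rho^2\log_+(1/\rho)}{hl}}\right\},\qquad \Psi_p(0)=0.$$

In all proofs we take $B=L=1$. This is achieved by replacing $\ell(\mathbf z,y)$ with $\ell(B\mathbf z/L,y)/B$ and $\mathbf W$ with $L\mathbf W/B$.

## 3. Theoretical Analysis

We first analyze a local window of stages and then the entire trajectory. We need four lemmas, of which the first three are known.

Let $z_1,\dots,z_n$ be independent examples. For a class $\mathcal G$ of tuples $g=(g_1,\dots,g_n)$ of functions, put
$$Z=\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\big(\mathbb Eg_i(z_i)-g_i(z_i)\big).\tag{4}$$

**Lemma 1 (McDiarmid [6], Bousquet [7]).**

(i) If $|g_i|\le a$ throughout $\mathcal G$, then $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{\theta^2a^2/(2n)}$ for all $\theta$. Consequently, if $\mathcal G$ is a union of $M$ classes with suprema $Z_1,\dots,Z_M$, then
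$$\mathbb EZ\le\max_k\mathbb EZ_k+a\sqrt{2\log M/n}.$$

(ii) Suppose the examples are i.i.d., $g_1=\dots=g_n$, $|g_1|\le1$ and $\mathbb Eg_1^2\le r^2$. Then, for $v>0$,
$$\Pr\big(Z>2\,\mathbb EZ+r\sqrt{2v/n}+3v/n\big)\le e^{-v}.$$

**Lemma 2 (Symmetrization and vector contraction [4]).** Let $g_i(\mathbf x,y)=\ell(\mathbf U_i^\top\mathbf x,y)-\ell(\mathbf V^\top\mathbf x,y)$, where $\ell$ is $1$-Lipschitz, $\mathbf V$ is fixed, and $(\mathbf U_1,\dots,\mathbf U_n)$ ranges over a fixed set. For independent uniform $\boldsymbol\sigma_i\in\{\pm1\}^C$,
$$\mathbb EZ\le\frac{2\sqrt2}{n}\,\mathbb E\sup_{\mathbf U}\sum_{i=1}^n\langle\boldsymbol\sigma_i,(\mathbf U_i-\mathbf V)^\top\mathbf x_i\rangle.$$

**Lemma 3 (Pinelis [8]).** For vectors with $\|\mathbf x_i\|\le1$ and independent random signs $\sigma_i$, let $\xi=n^{-1/2}\max_{m\le n}\|\sum_{i\le m}\sigma_i\mathbf x_i\|$. Then $\Pr(\xi\ge v)\le2e^{-v^2/2}$, and hence $\mathbb Ee^{\xi^2/4}\le3$.

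The fourth lemma adds up local suprema whose radii are chosen after seeing the data. Call $\omega:(0,\infty)\to(0,\infty)$ a *modulus* if it is nondecreasing and unbounded and $\omega(r)/r$ is nonincreasing. Put
$$\varphi(r)=\omega(r)+\bar r\sqrt{\log(e/\bar r)},\qquad\varphi(0)=\varphi(0+).\tag{5}$$
Then $\varphi$ is also a modulus, and in particular it is continuous.

**Lemma 4 (Aggregation).** Consider $N$ successive groups of $n$ examples. Suppose that, conditionally on the past, $Z_b(r)$ has the form (4) for group $b$, over a class that increases with $r$. Suppose its conditional mean is at most $\omega(r)/\sqrt n$ for a modulus $\omega$. Assume one of the following for every $r$.

(a) The functions are bounded by $\bar r$ in absolute value. In this case put $\rho_*=0$.

(b) The hypotheses of Lemma 1(ii) hold. In this case put $\rho_*=\sqrt{\log(en)/n}$.

Then, with probability at least $1-\delta$, for all $\rho\ge0$ and all $r_1,\dots,r_N\ge0$ with average at most $\rho$,
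$$\frac1N\sum_{b=1}^NZ_b(r_b)\lesssim\frac{\varphi(\max\{\rho,\rho_*\})}{\sqrt n}+\sqrt{\frac{\log(2/\delta)}{Nn}}.$$

**Proof of Lemma 4.** Fix $\rho>\rho_*$, let $\lambda=\log(e/\bar\rho)\ge1$, and define
$$Y_b=\sup_{k\in\{0,1,\dots\}}\big(\sqrt n\,Z_b(2^k\rho)-15\cdot2^k\varphi(\rho)\big)_+.$$

*Step 1: One group.* We work conditionally on the past. Put $r=2^k\rho$ and $t_k=2^k\bar\rho$. Then $\bar r=\min\{t_k,1\}$ and $15\cdot2^k\varphi(\rho)\ge2\omega(r)+15t_k\sqrt\lambda$. We claim that, for $y\ge0$,
$$\Pr\big(\sqrt n\,Z_b(r)>15\cdot2^k\varphi(\rho)+y\big)\le\exp\big(-2\lambda\max\{1,t_k\}^2-y^2/4\big).\tag{6}$$

In case (a), and in case (b) with $t_k\ge1$, Lemma 1(i) bounds this probability by $\exp(-(15t_k\sqrt\lambda+y)^2/(2\bar r^2))$, which implies (6).

In case (b) with $t_k<1$, we have $r=t_k$ and $\lambda\le\log(en)\le nr^2$. Hence $r\sqrt{8\lambda}+12\lambda/\sqrt n\le15r\sqrt\lambda$, and Lemma 1(ii) with $v=4\lambda$ bounds the probability by $e^{-4\lambda}$. Lemma 1(i) bounds it by $e^{-y^2/2}$. The geometric mean of these two bounds is (6).

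At most $1.5\lambda$ indices have $t_k<1$. Summing (6) over $k$ therefore gives
$$\Pr(Y_b>y)\le2.6\,\lambda e^{-2\lambda}e^{-y^2/4}\le(\bar\rho/e)\,e^{-y^2/4}.$$
For $\theta\ge0$ it follows that
$$\mathbb Ee^{\theta Y_b}\le1+\frac{\theta\bar\rho}{e}\int_{\mathbb R}e^{\theta y-y^2/4}\,dy\le e^{2\theta\bar\rho+\theta^2}.\tag{7}$$

*Step 2: All groups.* Iterating (7) and applying Markov's inequality, we obtain
$$\frac1N\sum_bY_b\le2\bar\rho+2\sqrt{v/N}$$
with probability at least $1-e^{-v}$. The smallest $k\ge0$ with $r_b\le2^k\rho$ satisfies $2^k\le1+2r_b/\rho$. So, on this event, all radii with average at most $\rho$ satisfy
$$\frac{\sqrt n}N\sum_bZ_b(r_b)\le47\varphi(\rho)+2\sqrt{v/N}.\tag{8}$$

*Step 3: All values of $\rho$.* For $m\ge0$, choose $\rho_m>\rho_*$ with $\varphi(\rho_m)=2^m(\varphi(\rho_*)+N^{-1/2})$. Apply (8) to $\rho_m$ with $v=\log(2/\delta)+m$. The failure probabilities sum to at most $\delta$, and $2\sqrt{m/N}\le\varphi(\rho_m)$. Given $\rho$, the first $m$ with $\rho\le\rho_m$ satisfies
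$$\varphi(\rho_m)\le2\varphi(\max\{\rho,\rho_*\})+N^{-1/2}.$$
This proves the lemma. ∎

### 3.1 Generalization Ability along the Trajectory

We begin with a window of $h$ stages and a fixed starting classifier.

**Theorem 1.** Fix $\mathbf V$ and let $n=hl$. For $r>0$, define
$$Z(r)=\sup\left\{\frac1h\sum_{t=1}^h\big(\gamma_t(\mathbf U_t)-\gamma_t(\mathbf V)\big):\ \mathbf U_0=\mathbf V,\ \sum_{t=1}^h\|\mathbf U_t-\mathbf U_{t-1}\|_{2,p}\le r\right\}.$$
Then $\mathbb EZ(r)\lesssim\sqrt{\mathcal E_p(r)/n}$.

The three branches of $\mathcal E_p$ correspond to three ways of spending length. A short path fits the whole window with one move. A longer path fits several parts of the window separately. Once every batch is fitted separately, further length adds only logarithmically.

**Proof of Theorem 1.** The loss differences in $Z(r)$ are bounded by $\bar r$, because $\|(\mathbf U_t-\mathbf V)^\top\mathbf x\|\le\|\mathbf U_t-\mathbf V\|_F\le r$.

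*Step 1: A dimension-free estimate.* We show that, for every $h$ and every $r>0$,
$$\mathbb EZ(r)\lesssim r\sqrt{H_p(r)/n}.\tag{9}$$
Let $\mathbf u_j(t)$ be the $j$-th column of $\mathbf U_t$, and put
$$\mathbf S_j(t)=\sum_{t'=t}^h\sum_{i=1}^l\sigma_{t'ij}\mathbf x_{t'i},\qquad \xi_j=n^{-1/2}\max_t\|\mathbf S_j(t)\|.$$
Lemma 3, applied in reverse order, gives $\mathbb Ee^{\xi_j^2/4}\le3$. By summation by parts, the sum in Lemma 2 equals
$$\sum_{t=1}^h\sum_{j=1}^C\langle\mathbf u_j(t)-\mathbf u_j(t-1),\mathbf S_j(t)\rangle.\tag{10}$$
For $p=2$, this is at most $r\sqrt n\,(\sum_j\xi_j^2)^{1/2}$, and (9) follows.

For $p=1$, let $a_j$ be the length of the path of column $j$. Then $\sum_ja_j\le r$, and (10) is at most $\sqrt n\sum_ja_j\xi_j$. Put $s=\min\{C,\lceil r^2\rceil\}$, so that
$$\log(eC/s)\le H_1(r),\qquad \bar r^2s\le2r^2.$$
Partition the paths according to the integers $k_j=\lfloor sa_j/r\rfloor$. Since $\sum_jk_j\le s$, there are at most $\binom{C+s}s\le(2eC/s)^s$ parts.

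The numbers $sa_j/r-k_j$ lie in $[0,1)$ and sum to at most $s$. Within one part we therefore have
$$\sum_ja_j\xi_j\le\frac rs\sum_jk_j\xi_j+r\xi^*,$$
where $\xi^*$ is the average of the $s$ largest $\xi_j$. The first term has mean $\lesssim r$, since the $k_j$ are fixed. By convexity $\mathbb Ee^{(\xi^*)^2/4}\le3C/s$, so $\mathbb E\xi^*\lesssim\sqrt{H_1(r)}$.

Thus Lemma 2 proves (9) for each part. By Lemma 1(i), taking the union adds at most
$$\bar r\sqrt{2s\log(2eC/s)/n}\lesssim r\sqrt{H_1(r)/n}.$$
This proves (9), and hence the theorem for $r\le\kappa:=\kappa_p$.

*Step 2: Anchoring a long path.* Let $r>\kappa$ and $m=\min\{h,\lceil r/\kappa\rceil\}$. Split the window into $m$ consecutive nonempty blocks of at most $2h/m$ stages each. Let $t_j$ be the first stage of block $j$, and let $t_0=0$.

Fix a maximal $\kappa$-separated subset of $(\mathbb R^{d\times C},\|\cdot\|_{2,p})$ containing $\mathbf V$. By comparing volumes, a ball of radius $\nu\kappa$ contains at most $(1+2\nu)^{dC}$ of its points.

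Given a path, choose a point $\mathbf V_j$ of this set within distance $\kappa$ of $\mathbf U_{t_j}$, with $\mathbf V_0=\mathbf V$. Let $\lambda_j$ be the length of the path from time $t_{j-1}$ to the end of block $j$, and put $\nu_j=\lceil\lambda_j/\kappa\rceil+2$. Then $\|\mathbf V_j-\mathbf V_{j-1}\|_{2,p}\le\nu_j\kappa$. Each step is counted in at most two of the $\lambda_j$, so
$$\sum_j\nu_j\le m\zeta,\qquad \zeta:=3+\frac{2r}{m\kappa}.$$

Partition the paths according to $(\nu_j,\mathbf V_j)_{j\le m}$. There are at most $(e\zeta)^m$ choices of the $\nu_j$. By the AM–GM inequality, each allows at most $(1+2\zeta)^{mdC}$ choices of the $\mathbf V_j$. The logarithm of the number of parts is therefore $\lesssim mdC\log\zeta$.

*Step 3: Bounding one part.* On block $j$, write
$$\gamma_t(\mathbf U_t)-\gamma_t(\mathbf V)=[\gamma_t(\mathbf U_t)-\gamma_t(\mathbf V_j)]+[\gamma_t(\mathbf V_j)-\gamma_t(\mathbf V)].$$
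The second bracket is the same for all paths in the part and has mean zero. The path in block $j$, started from $\mathbf V_j$, has length at most $r_j:=\nu_j\kappa$. If $m=h$, the blocks are single stages and we take $r_j:=\kappa$ instead. In both cases $r_j\ge\kappa$ and $\sum_jr_j\le5m\kappa$.

Each block has at most $2n/m$ examples. By (9), the expected supremum over one part is at most a constant times
$$\sum_{j=1}^mr_j\sqrt{\frac{H_p(\kappa)}{mn}}\le5\sqrt{\frac{mdC}{n}}.$$
Lemma 1(i) now gives $\mathbb EZ(r)\lesssim\sqrt{mdC\log\zeta/n}$.

If $r\le h\kappa$, then $m\le2r/\kappa$ and $\zeta\le5$. If $r>h\kappa$, then $m=h$ and $\log\zeta\lesssim\log(er/(h\kappa))$. In both cases $mdC\log\zeta\lesssim\mathcal E_p(r)$. ∎

We now turn to the entire evolution.

**Theorem 2.** Let $p\in\{1,2\}$ and $0<\delta\le1/2$. For every learner of horizon $h$, with probability at least $1-\delta$,
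$$\mathrm{Gap}\lesssim B\,\Psi_p\!\left(\frac{hLP_p}{BK}\right)+B\sqrt{\frac{\log(1/\delta)}{Kl}}.\tag{11}$$
In particular, every one-pass learner, including DAL, satisfies
$$\mathrm{Gap}\lesssim\frac{LP_p}{K}\min\left\{1,\sqrt{\frac{\Lambda_p}{l}}\right\}+B\sqrt{\frac{\log(1/\delta)}{Kl}},\tag{12}$$
where $\Lambda_1=\log(eCK)$ and $\Lambda_2=C+\log K$.

For example, take $K=l$ and steps of average size $l^{-1/2}$, with $B,L,C,\delta$ fixed. Both (1) and (2) give order $l^{-1/2}$, while (12) gives $\sqrt{\log l}/l$. For steps of constant size, (1) and (2) do not tend to zero, while (12) does.

**Proof of Theorem 2.** Put $n=hl$, $N=\lceil K/h\rceil$ and $\rho=hP_p/K$. Window $b\in[N]$ consists of the stages $(b-1)h<t\le bh$. We complete the last window with artificial stages at which $\mathbf x=0$ and $\mathbf W_t=\mathbf W_K$. All loss differences vanish at these stages.

Let $s_b=\max\{0,(b-2)h+1\}$ and $\mathbf V_b=\mathbf W_{s_b}$. By Definition 1, $\mathbf V_b$ is $\mathcal F_{(b-1)h}$-measurable, so it is determined before window $b$ is drawn. Let $r_b$ be the length of the trajectory between times $s_b$ and $bh$. Each step is counted at most twice, so $\sum_br_b\le2P_p$, and the $r_b$ have average at most $2\rho$.

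Let $Z_b$ be the supremum of Theorem 1 for window $b$, started at $\mathbf V_b$. Writing $b(t)$ for the window containing $t$, we have
$$\mathrm{Gap}\le\frac1K\sum_{t=1}^K\gamma_t(\mathbf V_{b(t)})+\frac hK\sum_{b=1}^NZ_b(r_b).\tag{13}$$

The first term is an average of $Kl$ martingale differences, each lying in a predictable interval of length one. By the Azuma–Hoeffding inequality, it is at most $\sqrt{\log(2/\delta)/(2Kl)}$ with probability at least $1-\delta/2$.

The second term is at most $4\rho$, since $Z_b(r)\le2r$. Also, Theorem 1 allows us to apply Lemma 4(a) with $\omega=c\sqrt{\mathcal E_p}$. Since $hN/K\le2$ and $\varphi(2\rho)\le2\varphi(\rho)$, with probability at least $1-\delta/2$ the second term is at most a constant times
$$\frac{\varphi(\rho)}{\sqrt n}+\sqrt{\frac{\log(4/\delta)}{Kl}}.$$
Finally, $\varphi(\rho)^2\lesssim\mathcal E_p(\rho)+\rho^2\log_+(1/\rho)$ and $\mathrm{Gap}\le1$. This proves (11).

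For (12), use $\mathcal E_p(\rho)\le\rho^2H_p(\rho)$. If $\rho\ge1/K$, then $\log_+(1/\rho)\le\log K$. If $\rho<1/K$, then $\rho^2\log(1/\rho)\le1/K$, which is absorbed by the confidence term. ∎

The next theorem shows that no part of (11) can be improved.

**Theorem 3.** There is a universal $c>0$ with the following property. Let $K,l,d\ge1$, $C\ge2$, $h\in[K]$, $p\in\{1,2\}$, $B,L,P>0$ and $0<\delta\le1/25$. Then there are a loss, distributions on at most $C$ labels, and a learner of horizon $h$ such that, with probability at least $\delta$, both $P_p\le P$ and
$$\mathrm{Gap}\ge cB\min\left\{1,\ \Psi_p\!\left(\frac{hLP}{BK}\right)+\sqrt{\frac{\log(1/\delta)}{Kl}}\right\}.\tag{14}$$
For $h=1$, the learner can be the DAL update (3) with a finite feasible set and any sufficiently small $\alpha,\beta>0$.

For the length $P_1$ used in [1], take $B=L=1$ and $\rho=hP/K$. The exact order of the length term is then the following quantity, capped at $\min\{1,\rho\}$.

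| Range | Order |
|---|---|
| $\rho\le\sqrt{dC}$ | $\dfrac PK\sqrt{\dfrac{h}{l}\log\Big(e+\dfrac{C}{\rho+\rho^2}\Big)}$ |
| $\sqrt{dC}\le\rho\le h\sqrt{dC}$ | $\sqrt{\dfrac{P\sqrt{dC}}{Kl}}$ |
| $\rho\ge h\sqrt{dC}$ | $\sqrt{\dfrac{dC}{l}\log\dfrac{eP}{K\sqrt{dC}}}$ |

Below the cap, hindsight costs essentially a factor $\sqrt h$ in the first range and nothing further in the other two.

**Proof of Theorem 3.** Put $n=hl$, $\rho=hP/K$ and $N_0=\lfloor K/h\rfloor\ge K/(2h)$. The minimum in (14) is at most $A_1+A_2+A_3$, where
$$A_1=\min\Big\{1,\sqrt{\tfrac{\log(1/\delta)}{Kl}}\Big\},\quad A_2=\min\Big\{\bar\rho,\sqrt{\tfrac{\mathcal E_p(\rho)}n}\Big\},\quad A_3=\bar\rho\min\Big\{1,\sqrt{\tfrac{\log_+(1/\rho)}n}\Big\}.$$
We give one instance for each term. In each, the distribution is the same at all stages and $\mathbf W_0=0$. On each window, the learner plays a minimizer of the window's empirical risk over a finite set, with arbitrary tie-breaking.

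*Step 1: The confidence term.* The mean $\hat\varepsilon$ of $M$ independent random signs satisfies
$$\Pr\big(\hat\varepsilon\ge\sqrt{m/(8M)}\big)\ge e^{-3m},\qquad m=1,\dots,M.\tag{15}$$
To see this, split the signs into $m$ groups of size at least $M/(2m)$. By the Paley–Zygmund inequality and symmetry, a group of size $v$ has sum at least $\sqrt v/2$ with probability at least $3/32\ge e^{-3}$.

Let the label be a uniform sign $\varepsilon$, let the loss be $\mathbf 1[\varepsilon=-1]$, and let the feasible set be $\{0\}$. Apply (15) with $M=Kl$ and $m=\min\{Kl,\lfloor\log(1/\delta)/3\rfloor\}$. This gives $\mathrm{Gap}\gtrsim A_1$ with probability at least $\delta$.

*Step 2: A shattered family.* Let $s\ge1$ and $q\ge16$ be integers with $sq\le C$. Greedy selection gives at least $(q/4)^{s/2}$ words in $[q]^s$ with pairwise Hamming distance greater than $s/2$, because each word excludes at most $2^sq^{s/2}$ words. Put $k_0=\lfloor(s/2)\log_2(q/4)\rfloor$, so that
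$$\tfrac s8\log_2q\le k_0\le C/2.$$
Encoding each letter by a coordinate vector gives unit vectors $\mathbf c_w\in\{0,s^{-1/2}\}^C$, indexed by $w\in\{\pm1\}^{k_0}$, with pairwise distances at least $1$.

The *dense code* is the case $q=16$, $s=\lfloor C/16\rfloor$. If $C<16$, it consists instead of two coordinate vectors, with $s=k_0=1$. The dense code always has $C/32\le k_0\le C/2$.

Fix a code, integers $m\in[d]$ and $J\ge1$, and $R\in(0,1]$. Draw
$$(i,j,f,\varepsilon)\in[m]\times\{0,\dots,J-1\}\times[k_0]\times\{\pm1\}$$
uniformly. The example has feature $5^{-j}\mathbf e_i$ and label $(f,\varepsilon)$. There are $k=mJk_0$ indices $(i,j,f)$.

For $v\in\{\pm1\}^k$, write $v(i,j)=(v_{i,j,f})_f$. Let $\mathbf W_v$ have $i$-th row $R\sum_j5^j\mathbf c_{v(i,j)}^\top$ for $i\le m$, and zero rows otherwise. Define the $1$-Lipschitz loss
$$\ell(\mathbf z,(f,\varepsilon))=\min\{R/2,\ \mathrm{dist}(\mathbf z,\mathcal Z_{f,\varepsilon})\},$$
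where
$$\mathcal Z_{f,\varepsilon}=\{R\mathbf c_w:w_f=\varepsilon\}+5Rs^{-1/2}\mathbb Z^C+\{\mathbf z':\|\mathbf z'\|\le R/4\}.$$

The output of $\mathbf W_v$ at $5^{-j}\mathbf e_i$ is $R\mathbf c_{v(i,j)}$, plus a lattice point from the higher digits, plus a vector of norm at most $R/4$ from the lower digits. For $w\ne w'$, the entries of $R(\mathbf c_w-\mathbf c_{w'})$ lie in $\{0,\pm Rs^{-1/2}\}$. Its distance to the lattice therefore equals its norm, which is at least $R$. It follows that the loss of $\mathbf W_v$ on the example is exactly
$$(R/2)\,\mathbf 1[v_{i,j,f}\ne\varepsilon].$$

Take the $\mathbf W_v$ as the feasible set. For each window and each index, let $T$ be the sum of the signs $\varepsilon$ observed with that index. Empirical risk minimization gives
$$\mathrm{Gap}=\frac R{4Kl}\sum_{\text{windows}}\ \sum_{\text{indices}}|T|.$$
In a full window, $\mathbb ET^2=\mu:=n/k$ and $\mathbb ET^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbb E|T|\ge\frac12\min\{\mu,\sqrt\mu\}$.

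Changing one example changes $\mathrm{Gap}$ by at most $1/(Kl)$, so its variance is at most $1/(4Kl)$. By Chebyshev's inequality, with probability at least $3/4$,
$$\mathrm{Gap}\ge\frac1{16}\min\big\{R,\sqrt{R^2k/n}\big\}-A_1.\tag{16}$$
If every $\|\mathbf W_v\|_{2,p}\le\rho/4$, then surely $P_p\le\lceil K/h\rceil\rho/2\le P$.

*Step 3: Choosing the family.* We show that (16) yields $\mathrm{Gap}\ge cA_2-A_1$. Put $\chi=C^{1/p-1/2}$, so that $\kappa_p=\chi\sqrt d$ and $\|\mathbf W\|_{2,p}\le\chi\|\mathbf W\|_F$. Each of the following three choices satisfies
$$\|\mathbf W_v\|_{2,p}\le\rho/4,\qquad \bar\rho\lesssim R\le1,\qquad R^2k\gtrsim\mathcal E_p(\rho).$$

- Suppose $p=1$, $C\ge16$ and $\rho<\sqrt C/4$. Take $s=\max\{1,\lfloor\rho^2\rfloor\}$, $q=\lfloor C/s\rfloor$, $m=J=1$ and $R=\rho/(4\sqrt s)$. The norm is $R\sqrt s$, and $R^2k\ge\rho^2(\log_2q)/128\gtrsim\rho^2H_1(\rho)$.
- In all other cases with $\rho\le\kappa_p$, take the dense code, $m=\lceil\rho^2/\chi^2\rceil$, $J=1$ and $R=\rho/(4\chi\sqrt m)$. Then $R\gtrsim\min\{1,\rho/\chi\}$ and $R^2k\gtrsim\rho^2C/\chi^2$. This suffices for $p=2$. For $p=1$, either $\chi<4$ or $\rho\ge\chi/4$, so $R\gtrsim\bar\rho$ and $H_1(\rho)\le1+\log16$.
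- Suppose $h=1$ and $\rho>\kappa_p$. Take the dense code, $m=d$, $R=1/5$ and $J=1+\lfloor\log_5(\rho/\kappa_p)\rfloor$. The norm is at most $\kappa_p5^{J-1}/4$, and $k\gtrsim dC\log(e\rho/\kappa_p)$.

In the remaining case, $h>1$ and $\rho>\kappa_p$, we use the shorter horizon $h'=\max\{1,\lfloor h\kappa_p/\rho\rfloor\}$. Put $\rho'=h'P/K$, and let $\mathcal E_p'$ be the function for horizon $h'$.

If $\rho\le h\kappa_p$, then $\rho'\in[\kappa_p/2,\kappa_p]$ and
$$\frac{\mathcal E'_p(\rho')}{h'}\ge\frac{dC}{4h'}\ge\frac{\mathcal E_p(\rho)}{4h}.$$
If $\rho>h\kappa_p$, then $h'=1$ and $\mathcal E_p'(\rho')=\mathcal E_p(\rho)/h$. In both cases $\rho'\ge1/2$, and one of the three choices above applies to $(h',\rho')$. A learner of horizon $h'$ also has horizon $h$, so again $\mathrm{Gap}\ge cA_2-A_1$.

*Step 4: Waiting for an atypical window.* If $\rho>e^{-3}$, then $A_3\lesssim A_2$. If $N_0\rho<16$, then $A_3\le\sqrt{\rho/n}\lesssim A_1$. Assume that neither holds.

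Put $m=\min\{n,\lfloor\log(1/\rho)/3\rfloor\}$. Choose an irrational $\tau$ between $\frac14\sqrt{m/n}$ and $\sqrt{m/(8n)}$. By (15), the mean of $n$ random signs exceeds $\tau$ with some probability $\pi\ge\rho$. Put $a=\rho/(4\pi)\le1/4$.

Let $\mathbf x=\mathbf e_1$, let the label be a uniform sign $\varepsilon$, and let
$$\ell(\mathbf z,\varepsilon)=\tfrac12+\tfrac14(\tau-\varepsilon)\min\{1,(z_1)_+\}.$$
The feasible set is $\{0,a\mathbf e_1\mathbf e_1^\top\}$. The learner chooses the nonzero matrix exactly when the window's mean sign $\hat\varepsilon$ exceeds $\tau$. The average gap on that window is then $a\hat\varepsilon/4$, and otherwise it is zero.

The number of full windows with $\hat\varepsilon>\tau$ is binomial with mean $\mu=N_0\pi\ge16$. With probability at least $3/4$, it lies in $[\mu/2,3\mu/2]$. On this event,
$$P_p\le3a\mu+a\le N_0\rho\le P,\qquad \mathrm{Gap}\ge\frac hK\cdot\frac\mu2\cdot\frac{a\tau}4\ge\frac{\rho\tau}{64}\gtrsim A_3.$$

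*Step 5: Conclusion.* The largest of the lower bounds obtained above is $\gtrsim A_1+A_2+A_3$. This proves (14).

For $h=1$, each learner minimizes $\hat R_t$ over a finite set. On that set, $\hat R_t$ takes only finitely many values as the sample varies, and the two penalties in (3) are uniformly bounded. For small enough $\alpha$ and $\beta$, every minimizer of (3) therefore minimizes $\hat R_t$. ∎

Theorem 3 also shows that (1) needs a restriction on the learner, such as the one-pass property of DAL. Take $h=K=l^2$, $d=Kl$ and $P=(B/L)\sqrt{Kl}$. Then $\Psi_1=1$, so the gap is of order $B$ with probability at least $1/25$. The right side of (1), with $\delta=1/50$, is only $O(B/\sqrt l)$.

### 3.2 Discussion

Lemma 4 uses neither linearity nor Euclidean geometry. We apply it to two other lengths. In this subsection $h=1$, $\delta\le1/2$ and $\rho_*=\sqrt{\log(el)/l}$.

#### 3.2.1 The Fisher–Rao Length Controls the Gap

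Let $q_\theta(y\mid\mathbf x)$ be a smooth positive model on $C$ classes. Its Fisher matrix at stage $t$ is
$$\mathbb E_{\mathbf x\sim\mathcal D_t}\sum_yq_\theta\,(\nabla_\theta\log q_\theta)(\nabla_\theta\log q_\theta)^\top.$$
The Fisher–Rao distance is the infimum of the lengths of curves in this metric.

**Proposition 1.** Consider any model with losses $\ell_\theta\in[0,1]$. Let $d_t$ be pseudometrics and $\omega$ a modulus such that, for all $t,\theta,\theta',r$,
$$\|\ell_\theta-\ell_{\theta'}\|_{L^2(\mathcal D_t)}\le d_t(\theta,\theta'),\qquad \mathbb E\sup_{\theta:\,d_t(\theta,\theta')\le r}\big(\gamma_t(\theta)-\gamma_t(\theta')\big)\le\frac{\omega(r)}{\sqrt l}.$$
For a one-pass learner, put $\eta=\max\{\rho_*,K^{-1}\sum_td_t(\theta_t,\theta_{t-1})\}$. With $\varphi$ as in (5), with probability at least $1-\delta$,
$$\mathrm{Gap}\lesssim\frac{\varphi(\eta)}{\sqrt l}+\sqrt{\frac{\log(1/\delta)}{Kl}}.$$
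The first hypothesis holds for the Fisher–Rao distance whenever $\ell_\theta=f(q_\theta(\cdot\mid\mathbf x),y)$ with $|f(q,y)-f(q',y)|\le2\|\sqrt q-\sqrt{q'}\|$.

One such loss is $f(q,y)=1-q_y$, the error probability of the randomized classifier.

**Proof of Proposition 1.** Use the decomposition (13) with reference $\theta_{t-1}$ and radii $r_t=d_t(\theta_t,\theta_{t-1})$. Bound the first term by the Azuma–Hoeffding inequality and the second by Lemma 4(b).

For the last assertion, view $2\sqrt{q_\theta(\cdot\mid\mathbf x)}$ as an element of $L^2(\mathcal D_t;\mathbb R^C)$. Along any curve of parameters, its speed equals the Fisher–Rao speed. A chord is no longer than its arc, so
$$4\,\mathbb E_{\mathbf x}\|\sqrt{q_\theta}-\sqrt{q_{\theta'}}\|^2\le d_t(\theta,\theta')^2.\qquad∎$$

#### 3.2.2 Model Reuse and Manifold Regularization Improve the Bound

Completing the square shows that the objective in (3) equals $\hat R_t(\mathbf W)+\|\mathbf A_t^{1/2}(\mathbf W-\mathbf V_t)\|_F^2$ plus a constant, where
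$$\mathbf A_t=\alpha\mathbf I+\beta\mathbf X_t\mathbf G_t\mathbf X_t^\top,\qquad\mathbf V_t=\alpha d\,\mathbf A_t^{-1}\mathbf T_t\mathbf W_{t-1}.$$
This suggests measuring each step from $\mathbf V_t$ in the metric $\mathbf A_t$. Both matrices depend on the features of the current labeled examples, so Proposition 1 does not apply directly.

**Proposition 2.** Suppose the $l+u$ points of stage $t$ are i.i.d. from $\mathcal D_t$, independently across stages, with $u$ labels hidden. Suppose $\mathbf T_t$ and $\mathbf A_t$ depend only on the features up to stage $t$, and not on their order within a stage. Put
$$\hat{\boldsymbol\Sigma}_t=\frac{\mathbf X_t\mathbf X_t^\top}{l+u},\qquad s_t^2=\mathrm{Tr}(\mathbf A_t^{-1}\hat{\boldsymbol\Sigma}_t),$$
$$\eta=\max\Big\{\rho_*,\ \frac L{BK}\sum_{t=1}^Ks_t\|\mathbf A_t^{1/2}(\mathbf W_t-\mathbf V_t)\|_F\Big\}.$$
Then, with probability at least $1-\delta$, DAL satisfies
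$$\mathrm{Gap}\lesssim B\eta\sqrt{\frac{C+\log l}{l}}+\frac{LP_1}K\sqrt{\frac{\log(eCK)}{l+u}}+B\sqrt{\frac{\log(1/\delta)}{Kl}}.$$

Only the correction from $\mathbf V_t$ to $\mathbf W_t$ is charged at the rate $l^{-1/2}$. The full length, which includes the movement due to transport, is charged at the rate $(l+u)^{-1/2}$. The factor $s_t$ is nonincreasing in both $\alpha$ and $\beta$.

**Proof of Proposition 2.** Let $\tilde R_t$ be the mean loss over all $l+u$ points, using the hidden labels. Inequality (12), applied to the complete batches, bounds the average of $(R_t-\tilde R_t)(\mathbf W_t)$ by the last two terms.

To bound the average of $(\tilde R_t-\hat R_t)(\mathbf W_t)$, condition on all the unordered complete batches. The labeled parts are then independent uniform $l$-subsets. The quantities $\mathbf A_t$ and $s_t$ are fixed, and $\mathbf V_t$ is determined before the $t$-th subset is drawn. Consider the matrices $\mathbf V_t+\boldsymbol\Delta$ with $s_t\|\mathbf A_t^{1/2}\boldsymbol\Delta\|_F\le r$. We may assume $s_t>0$, since otherwise all loss differences vanish.

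Suppose first that the labeled points are drawn with replacement. Since $\hat{\boldsymbol\Sigma}_t\preceq s_t^2\mathbf A_t$, the loss differences have second moment at most $r^2$. By Lemma 2, their expected supremum (4) is at most
$$\frac{2\sqrt2\,r}{l\,s_t}\,\mathbb E\Big\|\mathbf A_t^{-1/2}\sum_{i=1}^l\mathbf x_i\boldsymbol\sigma_i^\top\Big\|_F\le2\sqrt2\,r\sqrt{\frac Cl}.$$
Lemma 4(b) therefore applies with $\omega(r)=2\sqrt{2C}\,r$. As $\varphi(\eta)\lesssim\eta\sqrt{C+\log l}$, the decomposition (13) with references $\mathbf V_t$ gives the claim.

This argument uses the sampling scheme only through (7) and Hoeffding's exponential moment bound for the reference term. Both bound the conditional expectation of a convex function of the vector counting how often each point is drawn. Such expectations are no larger without replacement, by Hoeffding's comparison [9]. Indeed, complete the distinct points of a sample drawn with replacement to an $l$-subset $S$, uniformly at random. By symmetry, $S$ is uniform and the count vector has conditional mean $\mathbf 1_S$. Jensen's inequality gives the comparison. ∎

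## 4. Two Illustrations

The upper bounds concern the loss used for evaluation, which may be a truncation of the training loss.

*A. DAL-LS.* Take $\ell(\mathbf z,\mathbf y)=\min\{1,\|\mathbf z-\mathbf y\|^2/4\}$, which is $1$-Lipschitz. The Gaussian model $N(\mathbf W^\top\mathbf x,\mathbf I)$ has Fisher–Rao distance $\|\boldsymbol\Sigma_t^{1/2}(\mathbf W-\mathbf W')\|_F$, where $\boldsymbol\Sigma_t=\mathbb E_{\mathcal D_t}\mathbf x\mathbf x^\top$. The first hypothesis of Proposition 1 follows from the Lipschitz property. The second follows from Lemma 2 and the Cauchy–Schwarz inequality, with $\omega(r)=2\sqrt{2dC}\,r$. Hence
$$\mathrm{Gap}\lesssim\eta\sqrt{\frac{dC+\log l}l}+\sqrt{\frac{\log(1/\delta)}{Kl}},$$
with $\eta$ as in Proposition 1. This bound is invariant under invertible linear changes of the features.

*B. DAL-CEL.* The softmax cross-entropy is $\sqrt2$-Lipschitz and is at least $\log2$ on a misclassified point. Let $\ell$ be this loss truncated at $\log2$ and divided by $\log2$. By (12), with probability at least $1-\delta$, the misclassification probability averaged over the stages is at most
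$$\frac1K\sum_{t=1}^K\hat R_t(\mathbf W_t)+c\,\frac{P_1}K\sqrt{\frac{\log(eCK)}l}+c\sqrt{\frac{\log(1/\delta)}{Kl}}.$$

## 5. Related Works

The closest line of work bounds the gap by the length of the learner's own trajectory. The question and its Fisher–Rao formulation come from Gao and Chaudhari [2], and the multi-class setting and DAL come from Xu et al. [1]. Viallard et al. [3] compare each model with a predictable reference and obtain a path-length bound, even for dependent data and heavy-tailed losses. Our decomposition (13) follows that idea, and the confidence term $\sqrt{\log(1/\delta)/(Kl)}$ is already implied by their result. What is new here is the exact length term, the treatment of hindsight, and the lower bound.

A second line concerns a single learning step. Vector contraction [4] and group-norm analyses [5] give square-root and logarithmic dependence on the number of classes. Kuzborskij and Orabona [10] analyze regularization toward a source model. Trace expressions like $s_t^2$ appear in Rosenberg and Bartlett [11] and in [1, Theorem 2]. These results do not describe how a learner can distribute its movement over time. That freedom produces both the term $\log_+(1/\rho)$ and the middle branch of $\mathcal E_p$.

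A third line studies dynamic regret [12, 13], gradual domain adaptation [14] and weighted risk minimization under drift [15]. There the variation belongs to a comparator or to the distributions, and the quantity bounded is regret or risk. Those guarantees complement a bound on the gap in terms of the observed trajectory.

Several proof devices are adapted from earlier work. Lemma 4 uses peeling and penalized suprema, in the spirit of Foster, Rakhlin and Sridharan [16]. Approximating paths of bounded length by piecewise constant ones appears in [17]. The count of column lengths parallels the entropy estimates for $\ell_1$ balls [18]. The lower bound combines Gilbert–Varshamov codes with the digit extraction familiar from the infinite VC dimension of sinusoids.

## 6. Conclusion

For linear multi-class models with bounded Lipschitz losses, Theorems 2 and 3 determine the worst-case generalization gap of a trajectory up to universal constants, for every length and every amount of hindsight. The same aggregation argument gives bounds in the Fisher–Rao metric and in the data-dependent metric of DAL.

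The constants have not been optimized. The lower bound is a worst case over losses, so a particular loss such as the cross-entropy may admit a smaller gap. We have not proved matching lower bounds for Propositions 1 and 2.
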